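# Path Diversity with Non-Identical Paths: A Short Proof of the Asymptotically Optimal Rate Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block protected by a *Maximum Distance Separable* (MDS) code can be spread over several independent paths to reduce the probability of irrecoverable loss. Fashandi, Oveis Gharan and Khandani found the rate allocation under which this probability decays fastest as the number of paths grows. Their setting has finitely many types of Gilbert-Elliott paths in fixed proportions, inactive bandwidth constraints, and losses proportional to the time spent in the bad state. We give a short proof of their theorem in the same setting. The loss exponent is written as a sum of one-variable functions, one for each type. Maximizing the terms separately gives the optimal exponent, the optimal allocation, its uniqueness when that exponent is positive, and the quality threshold for using a path. A single change of measure connects this sum to the loss probability. The only result quoted in the proof is Hoeffding's inequality.

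## I. Introduction

Packet losses on a network path tend to come in bursts, and one long burst can defeat a *Forward Error Correction* (FEC) scheme. *Path diversity* counters this by dividing each coded block among independent paths. When the paths differ in quality, the sender has to decide what share of the block each one carries.

Reference [1] solves this problem for a large number of paths, under a continuous loss model with sufficient bandwidth. Its main result, Theorem II, gives the best exponent of the probability of irrecoverable loss and the allocation that achieves it. Provided that exponent is positive, a path is used *iff* its mean loss is below the FEC overhead.

The proof in [1] has two stages. The first converts Cramér's theorem into an estimate for densities, applies Laplace's method to a multidimensional integral, and finds the dominant point through the Karush-Kuhn-Tucker (KKT) conditions (Lemmas I-IV there). The second maximizes the resulting implicit function by differentiating a Lagrange multiplier, treating the boundary with two perturbation arguments, and applying the KKT conditions again. The result reappears in [2] and [3], whose proofs we have not examined. Our comparison is with [1], and we know of no simpler earlier proof.

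Related questions arise in other fields. Reference [4] studies MDS-coded storage on identical nodes, where even spreading need not be optimal at a finite size. For non-identical nodes, [5] minimizes a Chernoff bound by alternating between the allocation and the Chernoff parameter. The ideas closest to ours appear in [6] and [7]. Stutzer [6] relates the portfolio with the fastest decaying shortfall probability to the maximization of an exponential utility. Gao, Lu and Zhou [7, Section 5.2] compare majority voting with the optimal voting rule by replacing a common Chernoff parameter with a separate parameter for each voter.

In this work, such a term-by-term comparison is shown to solve the whole optimization problem of [1]. Multiplied by the Chernoff parameter, the shares of the path types become free non-negative variables, and the objective separates. This replaces the second stage of the original proof with one inequality and its equality case. The first stage is replaced with Cramér's classical change of measure (see [8]), which we carry out in full. No large deviation theorem, density estimate, Laplace integral or KKT condition is used. Our lower bound on the loss probability is also uniform over all allocations. It therefore proves that equal splitting within a type, which [1] takes for granted, loses nothing in the exponent. The dynamic programming heuristic of [1] is a separate contribution and is not discussed.

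Section II sets up the model. Section III states two lemmas and the theorem, and Section IV concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Channel Model

There are $L$ independent paths of $J$ types, with $L_j=\gamma_jL$ paths of type $j$. The proportions $\gamma_j>0$ and the block duration $T$ stay fixed as $L$ grows. The type of path $i$ is denoted by $j(i)$.

Each path is a Gilbert-Elliott channel, that is, a stationary continuous-time Markov chain with a good state and a bad state. Let $X_i$ be the fraction of $[0,T]$ that path $i$ spends in the bad state, and let $x_j$ have the common distribution of the $X_i$ of type $j$. A path can remain in either state for the entire block, so

$$
0\le x_j\le 1,\qquad \mathbb P\{x_j=0\}>0,\qquad p_j:=\mathbb P\{x_j=1\}>0. \tag{1}
$$

We use nothing about these distributions beyond (1). Thus both the exact distribution and the single-burst approximation of [1] are covered.

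### B. FEC and Rate Allocation

An $[N,K]$ MDS code recovers a block when the fraction of lost packets is at most the overhead $\alpha=(N-K)/N$. We keep $\alpha\in(0,1)$ and $N/L$ fixed.

An *allocation* is a probability vector $\boldsymbol\rho=(\rho_1,\dots,\rho_L)$, where $\rho_i$ is the share of the block sent on path $i$. Its *type vector* $\boldsymbol\eta$ has entries $\eta_j=\sum_{i:\,j(i)=j}\rho_i$. The allocation is *balanced* if $\rho_i=\eta_j/L_j$ for every path $i$ of each type $j$.

We use the continuous loss model in which Theorem II of [1] is formulated. Path $i$ loses a fraction $X_i$ of its share, so the probability of irrecoverable loss is

$$
P_E(\boldsymbol\rho)=\mathbb P\Big\{\sum_{i=1}^L\rho_iX_i>\alpha\Big\}. \tag{2}
$$

As in that theorem, the bandwidths are large enough not to restrict the allocation. We write $P_E\doteq e^{-cL}$ if $-\frac1L\log P_E\to c$ as $L\to\infty$. Logarithms are natural, and $z^+=\max\{z,0\}$.

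## III. Performance Analysis and Optimal Allocation

### A. A Single Path

Let $\Lambda_j(s)=\log\mathbb E\{e^{sx_j}\}$ and $v_j=\Lambda_j'$. These functions are smooth because $x_j$ is bounded. To *tilt* $x_j$ by $s$ is to reweight its distribution by $e^{sx_j-\Lambda_j(s)}$. The tilted variable has mean $v_j(s)$ and variance $v_j'(s)$, which is positive because $x_j$ is not constant.

By (1) and dominated convergence, the tilted distribution concentrates at $0$ as $s\to-\infty$ and at $1$ as $s\to+\infty$. Hence $v_j$ is an increasing bijection from $\mathbb R$ onto $(0,1)$. We denote its inverse by $l_j$. Since $v_j(0)=\mathbb E\{x_j\}$, we have $l_j(a)>0$ *iff* $a>\mathbb E\{x_j\}$.

For $0<a<1$, the rate function used in [1] is

$$
u_j(a)=\max_{s\ge0}\,\big(sa-\Lambda_j(s)\big)\ \ge 0. \tag{3}
$$

The derivative $a-v_j(s)$ is strictly decreasing in $s$, so this maximum is attained at $s=l_j(a)^+$ and nowhere else. For $a=\alpha$, we name the function being maximized and its maximizer:

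$$
h_j(s)=s\alpha-\Lambda_j(s),\qquad \lambda_j=l_j(\alpha)^+ .
$$

### B. Multiple Non-Identical Paths

Given a type vector $\boldsymbol\eta$, let $\nu$ be the solution of

$$
\sum_{j=1}^J\eta_j\,v_j\Big(\frac{\nu\eta_j}{\gamma_j}\Big)=\alpha. \tag{4}
$$

It exists and is unique, since the left side increases continuously and strictly from $0$ to $1$ as $\nu$ runs over $\mathbb R$. The objective function of [1] is

$$
g(\boldsymbol\eta)=\sum_{j=1}^J\gamma_j\,u_j\Big(v_j\Big(\frac{\nu\eta_j}{\gamma_j}\Big)\Big). \tag{5}
$$

The argument of $u_j$ is written there as $\beta_j^\star/\eta_j$. The form (5) also makes sense when $\eta_j=0$.

The first lemma separates $g$ into one-variable functions.

**Lemma I.** For any type vector $\boldsymbol\eta$, the numbers $s_j=\nu^+\eta_j/\gamma_j\ge0$ satisfy

1. $\sum_j\eta_jv_j(s_j)\ge\alpha$,
2. $\sum_j\gamma_js_j\big(v_j(s_j)-\alpha\big)=0$,
3. $g(\boldsymbol\eta)=\sum_j\gamma_jh_j(s_j)$.

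The second lemma identifies $g$ as the loss exponent.

**Lemma II.** There are constants $M$ and $L_0$, depending only on $\alpha$, the $\gamma_j$ and the distributions of the $x_j$, such that for $L\ge L_0$ every allocation $\boldsymbol\rho$ with type vector $\boldsymbol\eta$ satisfies

$$
P_E(\boldsymbol\rho)\ \ge\ L^{-2}\,e^{-M\sqrt{L\log L}}\;e^{-Lg(\boldsymbol\eta)}.
$$

If $\boldsymbol\rho$ is balanced, then $P_E(\boldsymbol\rho)\le e^{-Lg(\boldsymbol\eta)}$ for every $L$.

The lemmas are proved in Appendices A and B. They yield the following statement, which contains Theorem II of [1] and is proved in Appendix C.

**Theorem I.** Consider $L$ independent paths of $J$ types satisfying (1), with fixed proportions $\gamma_j>0$, a fixed overhead $\alpha\in(0,1)$, inactive bandwidth constraints, and the loss probability (2). Let

$$
G=\sum_{j=1}^J\gamma_ju_j(\alpha).
$$

1. The maximum of $g$ over all type vectors is $G$. If $\alpha\le\mathbb E\{x_j\}$ for every $j$, then $g$ is identically zero. Otherwise, $g$ has the unique maximizer

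$$
\eta_j^\star=\frac{\gamma_j\lambda_j}{\sum_k\gamma_k\lambda_k}=
\begin{cases}
0 & \text{if }\alpha\le\mathbb E\{x_j\},\\[2mm]
\dfrac{\gamma_jl_j(\alpha)}{\sum_{k:\,\alpha>\mathbb E\{x_k\}}\gamma_kl_k(\alpha)} & \text{if }\alpha>\mathbb E\{x_j\}.
\end{cases} \tag{6}
$$

2. For every fixed type vector $\boldsymbol\eta$, the balanced allocation has $P_E\doteq e^{-Lg(\boldsymbol\eta)}$. Moreover, $\inf_{\boldsymbol\rho}P_E(\boldsymbol\rho)\doteq e^{-LG}$, where the infimum is taken for each $L$ over all allocations, balanced or not.

The following remarks are not needed for the proof.

**Remark I.** In [1], the function (5) arises as a minimum over the loss fractions of the types. This description also follows from Lemma I. If $a_j\in(0,1)$ and $\sum_j\eta_ja_j=\alpha$, then (3) gives

$$
\sum_j\gamma_ju_j(a_j)\ \ge\ \sum_j\gamma_j\big(s_ja_j-\Lambda_j(s_j)\big)=\sum_j\gamma_jh_j(s_j)=g(\boldsymbol\eta),
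$$

with equality at $a_j=v_j(\nu\eta_j/\gamma_j)$.

**Remark II.** Suppose $G>0$. The left side of (4) is continuous in $\boldsymbol\eta$ and strictly increasing in $\nu$, so $\nu$ and $g$ are continuous in $\boldsymbol\eta$. By Lemma II, balanced allocations whose type vectors tend to $\boldsymbol\eta^\star$ have exponent $G$. Within the model (2), rounding the type totals $N\eta_j^\star$ to integers therefore does not change the exponent. Conversely, if any sequence of allocations has exponent $G$, Lemma II forces $g(\boldsymbol\eta)\to G$ along it. Compactness and uniqueness of the maximizer then give $\boldsymbol\eta\to\boldsymbol\eta^\star$.

## IV. Conclusion

Under the continuous loss model with sufficient bandwidth, the asymptotic rate allocation problem separates in the variables $s_j=\nu^+\eta_j/\gamma_j$. Each type has its own best tilt $\lambda_j$, and unless all of these vanish, the optimal share of a path is proportional to its best tilt. The quality threshold of [1] is the point at which that tilt becomes zero.

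## Appendix A: Proof of Lemma I

1) We have $s_j\ge\nu\eta_j/\gamma_j$, and $v_j$ is increasing. The inequality thus follows from (4), and it is an equality when $\nu\ge0$.

2) The sum equals $\nu^+\big(\sum_j\eta_jv_j(s_j)-\alpha\big)$. The first factor vanishes when $\nu\le0$, and the second when $\nu\ge0$.

3) For $a=v_j(\nu\eta_j/\gamma_j)$, the maximum in (3) is attained at $l_j(a)^+=s_j$. Either $s_j=0$ or $a=v_j(s_j)$, and in both cases

$$
u_j(a)=s_jv_j(s_j)-\Lambda_j(s_j)=h_j(s_j)+s_j\big(v_j(s_j)-\alpha\big).
$$

Multiply by $\gamma_j$, sum over $j$, and apply part 2. ∎

## Appendix B: Proof of Lemma II

We use the following standard bound.

**Hoeffding's Inequality** [9, Theorem 2]. If $Z_1,\dots,Z_L$ are independent and each takes values in an interval of length at most $M$, then for $t>0$,

$$
\mathbb P\Big\{\sum_i\big(Z_i-\mathbb E\{Z_i\}\big)>t\Big\}\le e^{-2t^2/(LM^2)}.
$$

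*1) Change of measure.* Take $s_j$ from Lemma I, and define

$$
A=\Big\{\sum_i\rho_iX_i>\alpha\Big\},\qquad S=\sum_is_{j(i)}(X_i-\alpha).
$$

Let $\tilde{\mathbb P}$ be the distribution under which the $X_i$ are independent and $X_i$ is tilted by $s_{j(i)}$. By part 3 of Lemma I, its density with respect to $\mathbb P$ is

$$
\prod_i e^{s_{j(i)}X_i-\Lambda_{j(i)}(s_{j(i)})}=e^{S+L\sum_j\gamma_jh_j(s_j)}=e^{S+Lg(\boldsymbol\eta)}.
$$

Therefore

$$
P_E(\boldsymbol\rho)=e^{-Lg(\boldsymbol\eta)}\;\tilde{\mathbb E}\{e^{-S}\mathbf 1_A\}. \tag{7}
$$

*2) Upper bound.* If $\boldsymbol\rho$ is balanced, then $s_{j(i)}=\nu^+L\rho_i$. Thus $S=\nu^+L\big(\sum_i\rho_iX_i-\alpha\big)\ge0$ on $A$, and the expectation in (7) is at most one.

*3) Lower bound.* Let $\boldsymbol\rho$ be arbitrary. Since $\Lambda_j(s)\ge s+\log p_j$, part 3 of Lemma I gives

$$
0\le g(\boldsymbol\eta)\le\sum_j\gamma_j\log\frac1{p_j}-(1-\alpha)\sum_j\gamma_js_j .
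$$

Hence every $s_j$ lies in $[0,M]$ for a constant $M>0$ that does not depend on $\boldsymbol\eta$ or $L$. Every tilted variance is then at least $\delta=\min_j\min_{0\le s\le M}v_j'(s)>0$.

Put $Y=\sum_i\rho_i\big(X_i-\tilde{\mathbb E}\{X_i\}\big)$. By part 1 of Lemma I, $Y>0$ implies $A$. As $|Y|\le1$ and $\tilde{\mathbb E}\{Y\}=0$,

$$
\tilde{\mathbb P}\{A\}\ \ge\ \tilde{\mathbb E}\{Y^+\}=\tfrac12\tilde{\mathbb E}\{|Y|\}\ \ge\ \tfrac12\tilde{\mathbb E}\{Y^2\}\ \ge\ \frac\delta2\sum_i\rho_i^2\ \ge\ \frac{\delta}{2L}.
$$

By part 2 of Lemma I, $\tilde{\mathbb E}\{S\}=0$. For $t=M\sqrt{L\log L}$, Hoeffding's inequality gives $\tilde{\mathbb P}\{S>t\}\le L^{-2}$. Thus, for $L\ge L_0=4/\delta$,

$$
\tilde{\mathbb E}\{e^{-S}\mathbf 1_A\}\ \ge\ e^{-t}\,\tilde{\mathbb P}\{A\text{ and }S\le t\}\ \ge\ e^{-t}\Big(\frac\delta{2L}-\frac1{L^2}\Big)\ \ge\ \frac{e^{-t}}{L^2}.
$$

Substituting in (7) gives the lower bound. ∎

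## Appendix C: Proof of Theorem I

1) By part 3 of Lemma I and (3),

$$
0\le g(\boldsymbol\eta)=\sum_j\gamma_jh_j(s_j)\le\sum_j\gamma_jh_j(\lambda_j)=G.
$$

Each $h_j$ has the unique maximizer $\lambda_j$ on $[0,\infty)$. Therefore $g(\boldsymbol\eta)=G$ *iff*

$$
\nu^+\eta_j=\gamma_j\lambda_j\quad\text{for all } j. \tag{8}
$$

If $\alpha\le\mathbb E\{x_j\}$ for every $j$, then all $\lambda_j$ vanish, so $G=0$ and $g$ is identically zero.

Otherwise, summing (8) gives $\nu^+=\sum_k\gamma_k\lambda_k>0$, so (8) forces $\boldsymbol\eta=\boldsymbol\eta^\star$. Conversely, for $\boldsymbol\eta=\boldsymbol\eta^\star$ the number $\nu=\sum_k\gamma_k\lambda_k$ solves (4), because $\nu\eta_j^\star/\gamma_j=\lambda_j$ and $v_j(\lambda_j)=\alpha$ whenever $\eta_j^\star>0$. Hence $\boldsymbol\eta^\star$ satisfies (8).

2) The two bounds of Lemma II give $P_E\doteq e^{-Lg(\boldsymbol\eta)}$ for the balanced allocation. Applying the lower bound to all allocations, and the upper bound to a maximizer of $g$, gives for $L\ge L_0$

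$$
L^{-2}e^{-M\sqrt{L\log L}}\,e^{-LG}\ \le\ \inf_{\boldsymbol\rho}P_E(\boldsymbol\rho)\ \le\ e^{-LG}.
$$

This proves the last assertion. ∎
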